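\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Di}{D^{-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rot}{\mathrm{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\GL}{\mathcal{T}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\oD}{\overline{D}}
\newcommand{\wO}{\widetilde{O}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Sparsify}{\mathbf{Sparsify}}
\newcommand{\Sqr}{\mathbf{Square}}
\newcommand{\Mix}{\mathbf{Mixture}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\title{A Short Proof of the Jindal--Kolev Theorem on Parallel Sparsification of Laplacian and SDDM Matrix Polynomials}
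\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $D-M$ be an $n\times n$ Laplacian or SDDM matrix with $m$ non-zero entries, where $D$ is positive diagonal and $M$ is non-negative. Let $N$ be a power of two and let $\gamma$ be a mixture of $T$ Binomial distributions on $\{0,\dots,N\}$. Jindal and Kolev showed that a $(1\pm\eps)$-spectral sparsifier of $D-D\sum_i\gamma_i(\Di M)^i$ can be found, with high probability, in work $(\eps^{-2}m+\eps^{-4}nT)\cdot\poly(\log n,\log N)$ and depth $O(\poly(\log n)\cdot\log N+\log T)$.

We give a short proof of this theorem and of its sequential version, with no loss in any logarithmic factor. We import only the matrix Chernoff bound and the sparsification of an explicitly given graph. The algorithm is still repeated squaring. In its analysis, the concavity of a quadratic in one variable replaces the Schur complement argument, and one application of Cauchy--Schwarz replaces the decomposition into cliques and their effective resistances. Concavity also shows that $O(\eps^{-1}\log(N/\eps))$ Binomials can stand in for any such mixture.
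\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Spielman and Teng~\cite{ST11} showed that every graph Laplacian has a sparse spectral approximation that can be computed in nearly linear time. Spielman and Srivastava~\cite{SS11} brought its size down to $O(\eps^{-2}n\log n)$ by sampling with effective resistances, and Koutis, Levin and Peng~\cite{KLP} accelerated their construction. Peng and Spielman~\cite{PS14} observed that sparsification can be done in poly-logarithmic depth; for a recent parallel algorithm see Baumann and Z\"ocklein~\cite{BZ26}.

These algorithms read the whole graph. The graph of a multi-step random walk is usually too dense to write down, so it needs other methods. Peng and Spielman~\cite{PS14} treated two steps. Cheng et al.~\cite{CCLPT15} treated random-walk polynomials of degree $N$ in time quadratic in $N$. For even monomials they reduced the dependence to $\poly(\log N)$, by proving that spectral approximation survives the squaring of a positive semi-definite walk matrix. Jindal and Kolev~\cite{JK15} extended this to polynomials whose coefficients are a mixture of Binomial distributions and whose degree is a power of two, and they made the algorithm parallel. Their theorem is the subject of this note.

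Later work improved or extended the results for monomials. Jindal et al.~\cite{JKPS17} gave a faster walk sampler, still quadratic in $N$. They remark, citing a personal communication of Cheng and Cheng, that repeated squaring and an extension to polynomials would then supersede~\cite{JK15}, but they do not carry this out. Murtagh et al.~\cite{MRSV19} handled odd powers, using the squaring lemma of~\cite{CCLPT15}. Ahmadinejad et al.~\cite{AKMPSV20,APPSV23} introduced stronger notions of approximation that are preserved by all powers, also for directed graphs. The proof of this property in~\cite{AKMPSV20}, like the one in~\cite{CCLPT15}, takes a Schur complement of a lifted graph.

\section{Our Results}

Subsection~\ref{sub:main} states the two theorems of~\cite{JK15} that we reprove, and a by-product of the proof. Subsection~\ref{sub:compare} explains what is inherited and what becomes simpler.

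\subsection{Sparsifying Matrix Polynomials Induced by Binomial Mixtures}\label{sub:main}

Call a symmetric matrix $X$ \emph{dominant} if its off-diagonal entries are non-positive and $X\one\geq0$. A dominant matrix is \emph{Laplacian} if $X\one=0$ and \emph{SDDM} if it is positive definite. Following~\cite{JK15}, a matrix of either type is a \emph{$\GL$-matrix}. In a splitting $B=D-M$, the matrix $D$ is positive diagonal and $M$ is entrywise non-negative, possibly with a non-zero diagonal. The notation $Y\approx_\eps X$ means $(1-\eps)X\preceq Y\preceq(1+\eps)X$.

The \emph{input} consists of
\begin{itemize}
\item an $n\times n$ $\GL$-matrix $B=D-M$ with $m=\nnz(B)$ non-zero entries;
\item a degree $N=2^k$, where $k\geq1$ is an integer, and an accuracy $\eps\in(0,1)$;
\item points $p_1,\dots,p_T\in(0,1)$ and weights $\alpha_1,\dots,\alpha_T>0$ with $\sum_j\alpha_j=1-\delta\leq1$.
\end{itemize}
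The matrix to be sparsified is
\[
P=D-D\sum_{i=0}^{N}\frac{\gamma_i}{1-\delta}\,(\Di M)^i,
\qquad\text{where}\quad
\gamma_i=\sum_{j=1}^{T}\alpha_j\binom Ni p_j^i(1-p_j)^{N-i}.
\]
Arithmetic operations have unit cost, and success probabilities refer to both the output and the cost. The constants $c,c_1,c_2\geq1$ are the exponents of the parallel graph sparsifier in Theorem~\ref{thm:graph}.a.

\begin{thm}[{Parallel Algorithm, \cite[Theorem 2.7]{JK15}}]\label{thm:par}
Given an input as above, a parallel algorithm finds with probability $1-O(1/n)$ a symmetric non-negative matrix $\hM$ with $\nnz(\hM)=O(\eps^{-2}n\log^cn)$ such that $D-\hM\approx_\eps P$ and $D-\hM$ is a $\GL$-matrix of the same type as $B$. Its work is
\[
O\big(\eps^{-2}m\log^{c_1+1}n+\eps^{-4}\,nT\log^{c+c_1+1}n\cdot\log^5N\big)
\]
and its depth is $O(\log^{c_2}n\cdot\log N+\log T)$.
\end{thm}

The bound stated in~\cite{JK15} has a further factor $\log^2N$ in the first term. In the next statement $\wO$ hides powers of $\log\log n$.

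\begin{thm}[{Sequential Algorithm, \cite[Theorem 2.6]{JK15}}]\label{thm:seq}
For the same input, a sequential algorithm finds with probability $1-O(n^{-1/2})$ such a matrix $\hM$ with $\nnz(\hM)=O(\eps^{-2}n\log n)$. Its running time is
\[
\wO\big(\eps^{-2}m\log^3n+\eps^{-4}\,nT\log^4n\cdot\log^5N\big).
\]
If $M$ is positive semi-definite, the first term improves to $m\log^2n$.
\end{thm}

Neither theorem restricts the size of $T$, $N$ or $1/\eps$ in terms of $n$. The way we deal with very large $T$ also improves the bounds.

\begin{cor}[Large Mixtures]\label{cor:large}
Let $T'=\min\{T,\ \eps^{-1}\log(N/\eps)\}$. In the work bound of Theorem~\ref{thm:par} and the time bounds of Theorem~\ref{thm:seq}, $T$ can be replaced by $T'$ at an additive cost of $O(TT')$.
\end{cor}

Jindal and Kolev also study which densities are approximated by Binomial mixtures, and they feed the resulting mixtures to Theorem~\ref{thm:par}. That scalar question is separate and is not revisited here.

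\subsection{Comparison with Earlier Proofs}\label{sub:compare}

The plan of alternately squaring and sparsifying comes from~\cite{PS14,CCLPT15}. From~\cite{JK15} we take the idea of sharing the first squaring among all Binomials, and the shortcut for positive semi-definite $M$. The analysis becomes simpler in three places.

\paragraph{Error propagation.}
Lemma~\ref{lem:stable} is due to Cheng et al. The known proof transfers the approximation from $D-M$ to $D+M$, combines the two in a $2n\times2n$ matrix, and shows that Schur complements preserve approximation; see~\cite[Section 4.1]{CCLPT15} and~\cite[Appendix E]{JK15}. We use only that a non-negative concave function on $[-1,1]$ changes by a factor of at most $1\pm\eps$ between $0$ and $\eps$. This fact is standard, but we have not seen it applied to this lemma.

\paragraph{Two-step sparsification.}
In~\cite[Section 6]{PS14} and~\cite[Section 3.2]{JK15}, the entries of $M\Di M$ are split into three kinds. One kind is grouped into cliques, and each clique is sampled by its effective resistances. We compare each sample directly with the whole matrix, in the single inequality~\eqref{eq:cs}, and self-loops need no separate treatment. The sampling rule itself is not new. It is a variant of those in~\cite{PS14,CCLPT15}, with the harmonic weights used by Kyng and Sachdeva~\cite{KS16} and by Sachdeva and Zhao~\cite{SZ23}.

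\paragraph{Assembly.}
The proof in~\cite{JK15} goes from monomials to single Binomials to mixtures, and then parallelizes each routine. It tracks the type of every intermediate matrix, using the Perron--Frobenius theorem. We run one loop on one block-diagonal matrix, stay inside a convex set that contains both types, and read off the type from the kernel at the end.

\section{Algorithmic Background}

The following rules are immediate from the definition of $\approx$.

\begin{fact}\label{fact}
On positive semi-definite matrices, the relation $\approx_\eps$ is preserved by non-negative linear combinations, direct sums and principal submatrices. If $Z\approx_aY$ and $Y\approx_bX$ with $a,b\in(0,1]$, then $Z\approx_{b+2a}X$.
\end{fact}

\subsection{Prior Results}

We rely on two theorems, neither of which concerns powers of matrices.

\begin{thm}[Graph Sparsification]\label{thm:graph}
Let $L$ be an explicitly given $\nu\times\nu$ Laplacian, let $s=\nnz(L)+\nu$ and let $\eta\in(0,1/2]$. A Laplacian $L'\approx_\eta L$ can be computed in either of the following ways.
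\begin{enumerate}
\item[a.] \textup{\cite[Theorem 6.1]{PS14}} With $\nnz(L')=O(\eta^{-2}\nu\log^c\nu)$, in work $O(s\log^{c_1}\nu)$ and depth $O(\log^{c_2}\nu)$, with failure probability at most $\nu^{-2}$.
\item[b.] \textup{\cite[Section 4 with Theorem 3.5]{KLP}} With $\nnz(L')=O(\eta^{-2}\nu\log\nu)$, in time $\wO(s\log^2\nu)$, with failure probability $O(1/\nu)$.
\end{enumerate}
\end{thm}

In part b, resistances are estimated only up to a constant factor, and $L$ is returned unchanged if it is already sparse enough. The same two bounds are used as black boxes in~\cite{JK15}. We work with part a everywhere except in the proof of Theorem~\ref{thm:seq}.

\begin{thm}[Matrix Chernoff Bound]\label{thm:chernoff}
Let $Z_1,\dots,Z_r$ be independent random positive semi-definite $\nu\times\nu$ matrices and let $S=\sum_i\mathbb{E}Z_i$. Suppose that always $Z_i\preceq S/t$ for all $i$. Then for $\eta\in(0,1]$ we have $\sum_iZ_i\approx_\eta S$, except with probability at most $2\nu e^{-t\eta^2/3}$.
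\end{thm}

This is Tropp's inequality~\cite[Theorem 1.1]{Tro12}, applied to $S^{-1/2}Z_iS^{-1/2}$ on the range of $S$.

\subsection{The Squaring Map}

For a positive diagonal matrix $D$, let $\K(D)$ be the set of dominant matrices $X$ with $X_{vv}\leq D_{vv}$ for all $v$. Equivalently,
\[
\K(D)=\{D-M:\ M\text{ is symmetric and non-negative, and }M\one\leq D\one\}.
\]
This set is convex and contains $0$ and $B$. Each $X=D-M$ in it satisfies $0\preceq X\preceq2D$, because both $D-M$ and $D+M$ are diagonally dominant. For symmetric $X$ define
\begin{equation}\label{eq:phi}
\Phi(X)=2X-X\Di X=D-(D-X)\Di(D-X).
\end{equation}
Thus $\Phi(D-M)=D-M\Di M$, and the $i$th iterate is $\Phi^i(D-M)=D-D(\Di M)^{2^i}$.

\begin{lem}[Invariant Sets]\label{lem:basic}
Let $\eta\in(0,1)$.
\begin{enumerate}
\item[a.] If $0\preceq X\preceq2D$, then $0\preceq\Phi(X)\preceq D$.
\item[b.] If $X\in\K(D)$, then $\Phi(X)\in\K(D)$.
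\item[c.] If $X\in\K(D)$ and $Y\approx_{\eta/2}X$ is dominant, then $Y'=Y/(1+\eta/2)$ lies in $\K(D)$ and $Y'\approx_\eta X$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) After multiplication by $D^{-1/2}$ on both sides, $\Phi$ acts on eigenvalues by $\lambda\mapsto2\lambda-\lambda^2$, which maps $[0,2]$ into $[0,1]$.
(b) The matrix $M\Di M$ is symmetric and non-negative, and $M\Di M\one\leq M\one\leq D\one$.
(c) We have $(1-\eta)X\preceq Y'\preceq X$, and in particular $Y'_{vv}\leq X_{vv}\leq D_{vv}$.
\end{proof}

The rescaling in part c is the normalization of~\cite[Lemma 3.7]{JK15}. For $X\in\K(D)$, let $\Sparsify(X,\eta)$ be the following routine. Apply Theorem~\ref{thm:graph} with accuracy $\eta/2$ to the Laplacian $X-\diag(X\one)$, add $\diag(X\one)$ back, and divide by $1+\eta/2$. By Lemma~\ref{lem:basic}.c, the result $Y$ lies in $\K(D)$ and satisfies $Y\approx_\eta X$. Its size, cost and failure probability are as in Theorem~\ref{thm:graph}.

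\section{The Core Squaring Step}\label{sec:core}

This section contains the two lemmas on which the proof rests. The first says that $\Phi$ does not amplify errors, and the second evaluates $\Phi$ approximately without forming it.

\subsection{Error Propagation}

\begin{lem}[Stability]\label{lem:stable}
If $0\preceq X\preceq D$ and $Y\approx_\eps X$ with $\eps\in(0,1]$, then $\Phi(Y)\approx_\eps\Phi(X)$.
\end{lem}

\begin{proof}
Write $Y=X+\eps H$, so that $-X\preceq H\preceq X$. Fix a vector $x$ and let $g(s)=x^\rot\Phi(X+sH)x$. For $|s|\leq1$ we have $0\preceq X+sH\preceq2D$, so $g(s)\geq0$ by Lemma~\ref{lem:basic}.a. Also, $g$ is concave, since it is a quadratic in which $s^2$ has coefficient $-(Hx)^\rot\Di(Hx)\leq0$. Therefore
\[
g(\eps)\geq(1-\eps)g(0)+\eps g(1)\geq(1-\eps)g(0)
\qquad\text{and}\qquad
(1+\eps)g(0)\geq g(\eps)+\eps g(-1)\geq g(\eps).\qedhere
\]
\end{proof}

\subsection{Sampling Two Steps}

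\begin{lem}[Sparse Squaring]\label{lem:square}
Let $X\in\K(D)$ have dimension $\nu$, and let $\eta\in(0,1)$ with $1/\eta\leq\nu^{O(1)}$. With probability at least $1-2\nu^{-2}$, a routine $\Sqr(X,\eta)$ returns $Y\in\K(D)$ with $Y\approx_\eta\Phi(X)$ and $\nnz(Y)=O(\eta^{-2}\nu\log^c\nu)$. It takes work $O(\eta^{-2}(\nnz(X)+\nu)\log^{c_1+1}\nu)$ and depth $O(\log^{c_2}\nu)$.
\end{lem}

\begin{proof}
Write $X=D-M$. For each ordered pair $(u,v)$ with $M_{uv}>0$, including those with $u=v$, independently pick an index $w$ with probability $M_{uw}/D_{uu}$ and set
\[
Z_{uv}=\frac{M_{uv}M_{uw}}{M_{uv}+M_{uw}}\,(e_v-e_w)(e_v-e_w)^\rot,
\]
where $e_v$ is the $v$th unit vector. With the remaining probability set $Z_{uv}=0$. Let $\Delta=\diag(\Phi(X)\one)$ and $Z=\Delta+\sum_{u,v}Z_{uv}$. Since $\Phi(X)$ is dominant, $0\preceq\Delta\preceq\Phi(X)$ and $Z$ is dominant.

\emph{The mean of $Z$ is $\Phi(X)$.} The two matrices have the same row sums. For $v\neq w$, only the summands $Z_{uv}$ and $Z_{uw}$ can contribute to the entry $(v,w)$, so its mean is
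\[
-\sum_{u:\,M_{uv}M_{uw}>0}\frac{M_{uw}+M_{uv}}{D_{uu}}\cdot\frac{M_{uv}M_{uw}}{M_{uv}+M_{uw}}=-(M\Di M)_{vw}=\Phi(X)_{vw}.
\]

\emph{Every $Z_{uv}$ satisfies $Z_{uv}\preceq\Phi(X)$.} We may assume that some $w\neq v$ was picked. Fix $x$ and let $y=\Di Mx$. By Cauchy--Schwarz, and then by $M\one\leq D\one$,
\begin{equation}\label{eq:cs}
\begin{aligned}
x^\rot Z_{uv}x&\leq M_{uv}(x_v-y_u)^2+M_{uw}(x_w-y_u)^2\leq\sum_{a,b}M_{ab}(x_b-y_a)^2\\
&\leq x^\rot Dx-2y^\rot Mx+y^\rot Dy=x^\rot\Phi(X)x.
\end{aligned}
\end{equation}

Now average $t=\lceil108\,\eta^{-2}\ln(2\nu^3)\rceil$ independent copies of $Z$. The average is a sum of independent terms $\Delta/t$ and $Z_{uv}/t$, each at most $\Phi(X)/t$. By Theorem~\ref{thm:chernoff} it is $\approx_{\eta/6}\Phi(X)$, except with probability $\nu^{-2}$. Lemma~\ref{lem:basic}.c rescales it to a matrix $Y'\in\K(D)$ with $Y'\approx_{\eta/3}\Phi(X)$. We return $Y=\Sparsify(Y',\eta/3)$, and Fact~\ref{fact} gives $Y\approx_\eta\Phi(X)$.

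Computing $\Delta$ takes two matrix-vector products. There are at most $t(\nnz(X)+\nu)\leq\nu^{O(1)}$ samples. They are drawn in parallel by binary search in the prefix sums of the rows of $M$, and added up after sorting. This takes $O(\log\nu)$ work per sample and $O(\log\nu)$ depth, which is within the bound for the call to $\Sparsify$.
\end{proof}

\section{Sparsification of Polynomials Induced by Binomial Mixtures}\label{sec:mix}

Here we prove Theorems~\ref{thm:par} and~\ref{thm:seq} in the range
\begin{equation}\label{eq:range}
T\leq n^{O(1)},\qquad k/\eps=O(\sqrt n).
\end{equation}
The range matters only for a union bound and for writing logarithms as $O(\log n)$. Section~\ref{sec:all} covers all other values.

Put $\beta_j=\alpha_j/(1-\delta)$. Since $pB=D-((1-p)D+pM)$, we have $\Phi^k(pB)=D-D((1-p)I+p\Di M)^N$. The binomial theorem and~\eqref{eq:phi} give, respectively,
\begin{equation}\label{eq:mix}
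P=\sum_{j=1}^T\beta_j\,\Phi^k(p_jB)
\qquad\text{and}\qquad
\Phi(pB)=2p(1-p)B+p^2\,\Phi(B).
\end{equation}
By the second identity, which is the observation of~\cite[Lemma 6.1]{JK15}, the input has to be squared only once. The remaining squarings are applied to a direct sum of $T$ blocks. On matrices of dimension $nT$, both $\Phi$ and $\Sqr$ are taken with respect to $\oD=D\oplus\dots\oplus D$.

\begin{algorithm}[H]
\caption{$\hB=\Mix(D,B,k,\beta,p,\eps)$}
\begin{enumerate}
\item Let $\theta=\eps/5$, $B_1=\Sparsify(B,\theta)$ and $B_2=\Sqr(B,\theta)$.
\item Let $Y_1=\bigoplus_{j=1}^T\big[\,2p_j(1-p_j)B_1+p_j^2B_2\,\big]$.
\item For $i=1,\dots,k-1$, let $Y_{i+1}=\Sqr(Y_i,\theta/k)$.
\item Return $\hB=\Sparsify\big(\sum_j\beta_jY_k^{(j)},\theta\big)$, where $Y_k^{(j)}$ is the $j$th diagonal block of $Y_k$.
\end{enumerate}
\end{algorithm}

\begin{lem}[Analysis of the Loop]\label{lem:loop}
Assume~\eqref{eq:range}. Let $B\in\K(D)$, let $p_1,\dots,p_T\in[0,1]$ and let $\beta$ be a probability vector. With probability $1-O(k/n^2)$, algorithm $\Mix$ returns $\hB\in\K(D)$ with $\hB\approx_\eps\sum_j\beta_j\Phi^k(p_jB)$, within the size, work and depth bounds of Theorem~\ref{thm:par}.
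\end{lem}

\begin{proof}
Each of the $k+2$ calls fails with probability $O(n^{-2})$, given that the earlier ones succeeded. Suppose that none fails.

Let $X_i=\bigoplus_j\Phi^i(p_jB)$. Then $X_{i+1}=\Phi(X_i)$, and $0\preceq X_i\preceq\oD$ for $i\geq1$ by Lemma~\ref{lem:basic}.a. Each block of $Y_1$ is a convex combination of $0$, $B_1$ and $B_2$, so $Y_1\in\K(\oD)$, and hence all $Y_i$ lie in $\K(\oD)$. By~\eqref{eq:mix}, $Y_1\approx_\theta X_1$. Whenever $Y_i\approx_bX_i$ with $b\leq1$, Lemmas~\ref{lem:square} and~\ref{lem:stable} give
\[
Y_{i+1}\approx_{\theta/k}\Phi(Y_i)\approx_bX_{i+1}.
\]
So each round adds at most $2\theta/k$ to the error, and $Y_k\approx_{3\theta}X_k$. The diagonal blocks of $Y_k$ lie in $\K(D)$, as deleting non-positive entries cannot decrease a row sum. The matrix sparsified in Step 4 therefore lies in $\K(D)$ and is $\approx_{3\theta}\sum_j\beta_j\Phi^k(p_jB)$. Step 4 raises the error to at most $5\theta=\eps$ and gives the required size.

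Step 1 takes work $O(\eps^{-2}(m+n)\log^{c_1+1}n)$. Since $\log(nT)=O(\log n)$, every $Y_i$ has $O((k/\eps)^2\,nT\log^cn)$ non-zero entries. Hence Step 2, Step 4 and each of the $k-1$ rounds take work $O((k/\eps)^4\,nT\log^{c+c_1+1}n)$. Every step and every round has depth $O(\log^{c_2}n)$. Summing, with $k=\log_2N$, gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par} in the range~\eqref{eq:range}]
Take $\hM=D-\hB$. By~\eqref{eq:mix} and Lemma~\ref{lem:loop}, only the type of $\hB$ remains to be checked. An eigenvector of $D^{-1/2}BD^{-1/2}$ with eigenvalue $\lambda\in[0,2]$ is an eigenvector of $D^{-1/2}PD^{-1/2}$ with eigenvalue
\begin{equation}\label{eq:eig}
\sum_j\beta_j\big(1-(1-p_j\lambda)^N\big).
\end{equation}
As $0<p_j<1$, this vanishes exactly when $\lambda=0$. Thus $\ker\hB=\ker P=\ker B$. So the dominant matrix $\hB$ is Laplacian if $B$ is Laplacian, and SDDM if $B$ is SDDM.
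\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq} in the range~\eqref{eq:range}]
Run the same algorithm with Theorem~\ref{thm:graph}.b. Up to powers of $\log\log n$ in the time, this sets $c=1$ and $c_1=2$. The failure probability becomes $O(k/n)=O(n^{-1/2})$.

If $M\succeq0$, change Step 1 to $B_1=\Sparsify(B,\theta/3)$ and $B_2=\Sqr(B_1,\theta/3)$. Now $B\preceq D$, so Lemma~\ref{lem:stable} gives $\Phi(B_1)\approx_{\theta/3}\Phi(B)$, and again $B_2\approx_\theta\Phi(B)$. This version of Step 1 takes time $\wO(m\log^2n+\eps^{-4}n\log^4n)$.
\end{proof}

\section{Large Mixtures and Extreme Parameters}\label{sec:all}

The analysis in~\cite{JK15} does not add up the failure probabilities of its $\Theta(T\log N)$ randomized calls. To obtain a guarantee for all $T$, $N$ and $\eps$, we first move the mixture onto a small grid.

\begin{lem}[Few Binomials Suffice]\label{lem:grid}
For $\theta\in(0,1)$ and $N=2^k$ there is an explicit set $Q\subset[0,1]$ of size $O(\theta^{-1}\log(N/\theta))$ with the following property. For every $P$ as in~\eqref{eq:mix} there is a probability vector $\beta'$ on $Q$ with $\sum_{q\in Q}\beta'_q\Phi^k(qB)\approx_\theta P$. It can be computed in work $O(T|Q|)$ and depth $O(\log(T|Q|))$.
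\end{lem}

\begin{proof}
Let $Q$ consist of $0$, $1$ and the points $q$ with $q/(1-q)=(1+\theta)^i$ for an integer $|i|\leq\lceil\theta^{-1}\log_2(N^2/\theta)\rceil$. These points cut $[0,1]$ into cells, of which the first and the last have length at most $\theta/N^2$. Write each $p_j$ as a convex combination of the endpoints of its cell, and divide $\beta_j$ between them in the same proportions. Comparing every $p_j$ with every cell and adding the shares yields $\beta'$ at the stated cost.

Fix $\lambda\in[0,2]$ and let $f(p)=1-(1-p\lambda)^N$. By~\eqref{eq:eig}, it suffices to show that the chord $\ell$ of $f$ over a cell $[a,b]$ satisfies $(1-\theta)f\leq\ell\leq f$ on that cell. Since $N$ is even and $|1-p\lambda|\leq1$, on $[0,1]$ we have
\[
-2N^2\lambda\leq f''(p)\leq0
\qquad\text{and}\qquad
f(p)\geq1-(1-p\lambda)^2\geq2p(1-p)\lambda.
\]
So $f$ is concave and non-negative, and $\ell\leq f$. Let $p\in[a,b]$. In an inner cell, concavity gives $f(a)\geq\frac apf(p)$ and $f(b)\geq\frac{1-b}{1-p}f(p)$. Both ratios are at least $1/(1+\theta)$, so $\ell(p)\geq(1-\theta)f(p)$. In the first or last cell, $(p-a)(b-p)\leq(b-a)\,p(1-p)$, and the error bound for linear interpolation gives
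\[
f(p)-\ell(p)\leq N^2\lambda(p-a)(b-p)\leq\theta\lambda\,p(1-p)\leq\theta f(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:par} and~\ref{thm:seq} in general, and of Corollary~\ref{cor:large}]
Take $\theta=\eps/3$ in Lemma~\ref{lem:grid}, and note that $|Q|=O((k/\eps)^2)$. If $T>|Q|$, replace the mixture by the one on $Q$. This takes depth $O(\log T)$ and work $O(TT')=O(T(k/\eps)^2)$, which all the claimed bounds allow. In either case we now have a mixture of $O(T')$ Binomials whose matrix $P'$ satisfies $P'\approx_{\eps/3}P$.

If $k/\eps\leq\sqrt n$, then $T'=O(n)$ and~\eqref{eq:range} holds. We run $\Mix$, or its sequential version, with accuracy $\eps/3$.

If $k/\eps>\sqrt n$, we compute $P'\in\K(D)$ exactly, using $k$ dense squarings for each Binomial. This takes work $O(T'kn^3)=O(\eps^{-4}nT'k^5)$ and depth $O(k\log n+\log T)$. We then call $\Sparsify(P',\eps/3)$, whose input has at most $n^2\leq n(k/\eps)^2$ entries.

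In both cases the output $\hB\in\K(D)$ satisfies $\hB\approx_{\eps/3}P'$, and so $\hB\approx_\eps P$. Its type follows from $\ker\hB=\ker P=\ker B$, as in Section~\ref{sec:mix}.
\end{proof}

\end{document}
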